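# Online Learning of Arbitrary Gaussian Process Warpings with Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warped Gaussian processes (GPs) model data that become Gaussian after an unknown increasing transformation. Current streaming methods fit this warping within a parametric family and do not guarantee accurate forecasts. We show that an arbitrary continuous increasing warping can be learned online at almost no statistical cost. A one-pass convex method forecasts $N$ observations with polylogarithmic regret against the GP that knows the warping. The bound involves neither the dimension, the smoothness nor the information gain of the kernel, and it allows adaptively chosen inputs. The method keeps about $\sqrt N$ observations to describe the warping, and its trade-off between memory and regret is optimal up to logarithmic factors.

## 1. Introduction

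Gaussian processes (GPs) give predictive distributions in closed form and can be updated one observation at a time [1]. Warped GPs [2, 3] extend these benefits to skewed, bounded or heavy-tailed data by first applying an increasing transformation, the warping.

On a stream, the warping must be learned while it is being used. Kou et al. [4] refit it periodically. Ruiz-Moreno, Slavakis and Beferull-Lozano [5] found a recursion for the likelihood gradient, exact at fixed warping parameters, and used it to update those parameters at every step. Both methods need a parametric family. Neither says how close its forecasts come to those made with the true warping.

Guarantees for nonparametric warpings concern batch data. Root-$n$ rates are known for linear models of fixed dimension [6, 7] and for smooth regression functions with independent inputs [8]. Posterior consistency is proved in [9]. For transformed GPs, the analysis of estimators of the transformation is raised as an open direction in [10]. The closest sequential result we know of [11] bounds the cumulative cost of learning finitely many covariance parameters, without a warping.

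In this paper, we show that the whole infinite-dimensional warping costs only polylogarithmic regret, even when the latent function is learned arbitrarily slowly. Up to logarithmic factors, this is the cost of learning one distribution function from independent samples. We attain it with an online method built on the state variable of [5], and we prove a matching memory lower bound.

## 2. Background

### 2.1. Warped Gaussian processes

Let $f\sim\mathcal{GP}(0,\kappa)$ be a measurable process on any input space, with $\kappa(x,x)\le\bar\kappa$. The observations $y_1,\dots,y_N$ satisfy
$$z_n:=g(y_n)=f(x_n)+\epsilon_n ,$$
where the $\epsilon_n$ are independent standard normal variables, independent of $f$. The unknown warping $g$ is any increasing bijection from an open interval onto $\mathbb R$. Since $g$ absorbs the noise scale, $\bar\kappa$ is a signal-to-noise ratio. Each input $x_n$ may depend on earlier observations and on external randomness.

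### 2.2. Recursive updates

Let $K_n$ be the Gram matrix and $k_n(x)=(\kappa(x_i,x))_{i\le n}$. Put
$$\Omega_n=(K_n+I)^{-1},\qquad \omega_n=\Omega_{n-1}k_{n-1}(x_n).$$
Given the past and $x_n$, the target $z_n$ is normal with mean and variance
$$\mu_n=\omega_n^\top z_{1:n-1},\qquad s_n=1+\kappa(x_n,x_n)-\omega_n^\top k_{n-1}(x_n)\in[1,1+\bar\kappa].$$
We write $p_n$ for this normal density and $P_n=\sum_{i\le n}p_i$. Block inversion gives
$$\Omega_n=\begin{bmatrix}\Omega_{n-1}&0\\0&0\end{bmatrix}+\frac1{s_n}\begin{bmatrix}\omega_n\\-1\end{bmatrix}\begin{bmatrix}\omega_n^\top&-1\end{bmatrix}.\tag{1}$$

### 2.3. Regret

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. An oracle that knows $g$ forecasts the true conditional distribution function
$$F_n(y)=\Phi\big((g(y)-\mu_n)/\sqrt{s_n}\big).$$
This law need not have a density. We therefore compare a forecast $\hat F_n$ with $F_n$ at all thresholds:
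$$d_n^2=\sup_y\Big[\big(\hat F_n(y)^{1/2}-F_n(y)^{1/2}\big)^2+\big((1-\hat F_n(y))^{1/2}-(1-F_n(y))^{1/2}\big)^2\Big].$$
The *regret* is $\sum_{n\le N}d_n^2$.

Since $\|\hat F_n-F_n\|_\infty\le d_n$, every prediction interval has conditional coverage within $2d_n$ of its forecast value. The distance also controls the negative log-likelihood (NLL) of every event $\{y_n\le u\}$. After clipping $\hat F_n$ at distance $1/(2N)$ from $0$ and $1$, the usual Hellinger bound on relative entropy gives an expected excess NLL of $O((d_n^2+1/N)\log N)$.

## 3. The cost of an unknown warping

The method of Sec. 4 keeps some observations, called anchors, and a step-function estimate $\hat g_n$ of the warping. A parameter $\Delta$ trades memory for accuracy.

**Theorem 3.1 (Polylogarithmic regret).** *There is an absolute constant $C$ with the following property. Let $N\ge2$ and $1\le\Delta\le N$, and let $\Lambda\ge\max\{10,\log N,1+\bar\kappa\}$ be an integer. Fix any kernel, warping and input rule as in Sec. 2.1. Outside an event of probability at most $e^{-\Lambda}$, if $\max_{n\le N}|z_n|\le\Lambda$, then Algorithm 1 satisfies the following.*

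*(a) Its regret is at most $\Lambda^C\Delta$.*

*(b) It keeps at most $\Lambda^C\sqrt{N/\Delta}$ anchors.*

*(c) For all $n\le N$ and all $y<y'$ with $g(y),g(y')\in[-\Lambda,\Lambda]$,*
$$\big|\hat g_n(y')-\hat g_n(y)-g(y')+g(y)\big|\le\Lambda^C\max_{g(y)\le t\le g(y')}\Big(\frac{\Delta}{\Delta+P_n(t)}\Big)^{1/2}.$$

*Proof.* The proof is given in Sec. S1. ∎

For inputs fixed in advance, the range condition fails with probability at most $e^{-\Lambda}$ once $\Lambda\ge6(1+\bar\kappa)$. For adaptive inputs and bounded sample paths, Gaussian concentration gives the same conclusion when $\Lambda$ is a large constant multiple of $1+\bar\kappa+\log N+\mathbb E\|f\|_\infty$.

Thus $\Delta=1$ gives polylogarithmic regret with $\tilde O(\sqrt N)$ anchors. Part (c) then recovers the warping, up to an additive constant, at rate $\tilde O(n^{-1/2})$ on any interval where $P_n/n$ is bounded below.

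**Theorem 3.2 (Lower bound).** *Let $\kappa\equiv0$ and fix the inputs. Consider any randomized forecaster that carries at most $b\le\infty$ bits between steps. There is a warping, under which $y_n$ has a density between $1/2$ and $3/2$ on $(0,1)$, such that*
$$\mathbb E\sum_{n\le N}\|\hat F_n-F_n\|_\infty^2\ge c\Big(\log N+\frac N{(b+1)^2}\Big),$$
*where $c>0$ is absolute.*

*Proof.* The proof is given in Sec. S2. ∎

Hence the regret cannot be bounded in $N$, and regret $\Delta$ requires on the order of $\sqrt{N/\Delta}$ bits. Theorem 3.1 matches both limits, up to logarithmic factors and the length of a stored number.

## 4. Proposed online method

The anchors $\tau_1<\dots<\tau_r$ cut the line into bins $[\tau_j,\tau_{j+1})$ for $0\le j\le r$, with $\tau_0=-\infty$ and $\tau_{r+1}=\infty$. Bin $j$ has a weight $c_j$, and $\hat g$ equals $\theta_j$ on it. The levels satisfy
$$-R=\theta_0<\theta_1<\dots<\theta_{r+1}=R,\qquad R=6\Lambda .$$

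Each observation is permanently attached to the left endpoint of the bin in which it arrives. Let $\dot z_i$ be the unit vector indicating that endpoint, and let $\dot Z_n=[\dot z_1,\dots,\dot z_n]$. The warped data $\dot Z_n^\top\theta$ are linear in $\theta$. Consequently, the state $B_n=\dot Z_n\Omega_n$ of [5] re-warps the whole attached history exactly whenever $\theta$ changes.

With $G_n=\dot Z_n\Omega_n\dot Z_n^\top$, the levels minimize the convex function
$$L_n(\theta)=\tfrac12\theta^\top G_n\theta-\sum_{j=0}^rc_j\log(\theta_{j+1}-\theta_j).$$
This is the warped-GP NLL with its Jacobian replaced by spacings, in the spirit of maximum spacing estimation [12].

A bin is *open* if $c_j\ge2\Delta$ and $\theta_{j+1}-\theta_j\ge\eta$, and *closed* otherwise. Here $\eta=\Lambda^{-C_0}\sqrt{\Delta/N}$, and the absolute constant $C_0$ is fixed in Sec. S1.5. The bins resemble a quantile summary [13], except that they are refined according to their estimated latent width.

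**Algorithm 1.** Initialize $r=0$, $c_0=\Delta$, $G=0$ and an empty $B$. For $n=1,\dots,N$:

1. **Observe** $x_n$. Compute $\omega_n$, $s_n$ and $\hat\mu_n=\theta^\top Bk_{n-1}(x_n)$.
2. **Forecast** $\hat F_n(y)=\Phi\big((\hat g_{n-1}(y)-\hat\mu_n)/\sqrt{s_n}\big)$.
3. **Observe** $y_n$, find its bin $j$, and put $b_n=\dot z_n-Bk_{n-1}(x_n)$.
4. **Update** $\Omega$ by (1), $B\leftarrow[B,0]-b_n[\omega_n^\top,-1]/s_n$ and $G\leftarrow G+b_nb_n^\top/s_n$.
5. **If** bin $j$ is closed, add $1$ to $c_j$. **Otherwise**, make $y_n$ an anchor and give each of the two new bins weight $(c_j+1)/2$. For the new level, insert a zero row in $B$ and a zero row and column in $G$.
6. **Update** $\theta$ by Newton's method until the gradient of $L_n$ in $\theta_1,\dots,\theta_r$ has $\ell^1$ norm at most $1$.

The observations enter only through comparisons. With a kernel of rank $D$, or an approximate linear dependency (ALD) dictionary [14] of size $D$, the memory is $O(D^2+rD)$, as in [5]. The amortized time per observation is $\Lambda^{O(1)}(rD^2+D^3)$; see Sec. S4.

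## 5. Unknown kernel and noise level

Learning the kernel and the noise level online is left as future work in [5]. In our normalization, the noise level is the amplitude of $\kappa$. A *candidate* is a kernel, possibly ALD-sparsified, whose variances are at most $\Lambda-1$.

**Corollary 5.1.** *In the setting of Theorem 3.1, suppose that one of $J$ candidates has Gram matrices within $(N\Lambda)^{-4}$ of the true ones, entrywise and for all inputs. Then $J$ copies of Algorithm 1 can be combined so that, outside an event of probability at most $3e^{-\Lambda}$, the range condition implies*
$$\sum_{n\le N}\|\hat F_n-F_n\|_\infty^2\le\Lambda^C\Delta+48\log J .$$

*Proof.* The proof is given in Sec. S3. ∎

ALD with threshold $\nu$ changes Gram entries by at most $2\sqrt{\nu\bar\kappa}$, so the corollary covers $\nu\le(N\Lambda)^{-10}$. A bounded Lipschitz family with $p$ kernel parameters is covered by a grid with $\log J=O(p\log(N\Lambda))$. Combining candidates requires running all $J$ copies.

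## 6. Conclusion and future work

An unknown warping costs polylogarithmic regret, whatever its shape, and about $\sqrt N$ memory for the warping is necessary and sufficient to attain this. The analysis assumes a latent GP with white noise and a known horizon. Its logarithmic exponents have not been optimized, and the method has not been tested numerically. It remains open whether regret $O(\log N)$ is attainable.

## References

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[2] E. Snelson, C. E. Rasmussen, and Z. Ghahramani, "Warped Gaussian processes," *NeurIPS*, 2003.

[3] M. Lázaro-Gredilla, "Bayesian warped Gaussian processes," *NeurIPS*, 2012.

[4] P. Kou, F. Gao, and X. Guan, "Sparse online warped Gaussian process for wind power probabilistic forecasting," *Applied Energy*, vol. 108, 2013.

[5] E. Ruiz-Moreno, K. Slavakis, and B. Beferull-Lozano, "Online gradient computation for warping Gaussian process transformations," arXiv:2609.16472, 2026.

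[6] J. L. Horowitz, "Semiparametric estimation of a regression model with an unknown transformation of the dependent variable," *Econometrica*, vol. 64, 1996.

[7] P. Hoff and S. Basu, "Extended rank regression for all ordinal data," arXiv:2607.25006, 2026.

[8] P.-A. Chiappori, I. Komunjer, and D. Kristensen, "Nonparametric identification and estimation of transformation models," *J. Econometrics*, vol. 188, 2015.

[9] D. R. Kowal and B. Wu, "Monte Carlo inference for semiparametric Bayesian regression," arXiv:2306.05498, 2023.

[10] F. Bachoc, J. Bétancourt, R. Furrer, and T. Klein, "Asymptotic properties of the maximum likelihood and cross validation estimators for transformed Gaussian processes," arXiv:1911.11199, 2019.

[11] H. Wang, "Convergence rates of GP-UCB with estimated covariance parameters," arXiv:2612.01049, 2026.

[12] R. C. H. Cheng and N. A. K. Amin, "Estimating parameters in continuous univariate distributions with a shifted origin," *J. R. Stat. Soc. B*, vol. 45, 1983.

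[13] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri, "Medians and beyond: new aggregation techniques for sensor networks," *SenSys*, 2004.

[14] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[15] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[17] J. Cuzick, "Rank regression," *Ann. Statist.*, vol. 16, 1988.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[20] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

---

# Supplementary material

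## S1. Proof of Theorem 3.1

We first prove an integration-by-parts estimate that holds for all step functions at once. It shows that accurate bin weights give an accurate fit. An accurate fit in turn keeps the weights accurate, which closes an induction. Finally, we pass from the fit to the forecasts.

### S1.1. Notation and typical events

We write $u\lesssim v$ if $u\le\Lambda^Cv$ for an absolute constant $C$ **that does not depend on $C_0$**. We write $u\asymp v$ if this holds in both directions. Numerical constants, $R$, $s_n$ and $\log N$ are all $\lesssim1$.

Let $a_n=(-\omega_n^\top,1,0,\dots,0)^\top/\sqrt{s_n}\in\mathbb R^N$. Then $\xi_n=a_n^\top z=(z_n-\mu_n)/\sqrt{s_n}$ is conditionally standard normal. By (1),
$$\langle u,v\rangle_n:=u_{1:n}^\top\Omega_nv_{1:n}=\sum_{i\le n}(a_i^\top u)(a_i^\top v).$$
Let $\|\cdot\|_n$ be the associated seminorm, and let $|v|_n$ be the Euclidean norm of $v_{1:n}$. Since $\Omega_n\preceq I$ and $\omega_n^\top k_{n-1}(x_n)\le\bar\kappa$,
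$$\|v\|_n\le|v|_n,\qquad|\omega_n^\top v_{1:n-1}|\le\sqrt{\bar\kappa}\,\|v\|_{n-1}.\tag{s1}$$

Put
$$H_n=\Delta+P_n,\qquad\rho_n=(\Delta/H_n)^{1/2}\le1 .$$
Note that $H_n\le2H_{n-1}$, $H_n\le2N$ and $\rho_nH_n=\sqrt{\Delta H_n}\ge\Delta$.

The *nodes* $-R+k/R$ cut $[-R,R)$ into $2R^2$ half-open *cells*. Let $t^-$ be the largest node at most $t$, and $t^+$ the smallest node at least $t$. The *grid* consists of the points $-R+k/(RN)$ in $[-R,R]$. We identify each bin with its image under $g$, intersected with $[-R,R)$.

We use two martingale inequalities.

**(F)** Freedman's inequality [15] states that a martingale with increments bounded by $b$ deviates by $x$, while its conditional variances sum to at most $v$, with probability at most $2\exp(-x^2/(2v+2bx))$.

Apply it to adapted variables $X_i\in[0,\Lambda]$ whose conditional means sum to $m$, with a union bound over $\lceil m\rceil$. This gives $|\sum X_i-m|\lesssim1+\sqrt m$ simultaneously for $e^{O(\Lambda)}$ sums of at most $N$ terms, with failure probability at most $e^{-2\Lambda}$.

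**(S)** Let $\beta_i$ be predictable vectors and $\Sigma_n=I+\sum_{i\le n}\beta_i\beta_i^\top$. By [16, Thm. 1], with probability at least $1-\delta$, for all $n$ and all vectors $\gamma$,
$$\Big(\sum_{i\le n}\gamma^\top\beta_i\,\xi_i\Big)^2\le\gamma^\top\Sigma_n\gamma\,\big(\log\det\Sigma_n+2\log(1/\delta)\big).$$

We assume $\max|z_n|\le\Lambda$. Here and in Lemma S1 we discard fewer than twenty events, each of probability at most $e^{-2\Lambda}$. Everything after Lemma S1 is deterministic.

**(E1)** *For all indices, $|\xi_n|\le3\sqrt\Lambda$, $|[\Omega_nz_{1:n}]_i|\le\Lambda$, and $|z_i-z_j|\ge e^{-4\Lambda}$ when $i\ne j$.*

These follow from union bounds. For the second, $[\Omega_nz_{1:n}]_i$ is the conditional mean of $\epsilon_i$ given the history at time $n$. By Jensen's inequality it is $1$-sub-Gaussian, even for adaptive inputs.

It follows that $|\mu_n|\le4\Lambda$. Hence $\log p_n$ and $\log H_n$ are $2R$-Lipschitz on $[-R,R]$, and each of $p_n,H_n$ varies by a factor at most $e^2$ over distance $1/R$. Also,
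$$|\langle v,z\rangle_n|\le\Lambda\sum_{i\le n}|v_i|.\tag{s2}$$

**(E2)** *For all $0\le k<n\le N$ and all intervals $I\subset[-R,R]$, with $m=\int_I(P_n-P_k)$,*
$$\big|\#\{k<i\le n:z_i\in I\}-m\big|\lesssim1+\sqrt m .$$

For grid intervals this is (F). Rounding any other interval inward or outward changes $m$ by at most $1$.

In particular, a cell contains $\lesssim H_n(t)$ of the first $n$ targets, for any $t$ in its closure. If $z_i$ is the $k$th target in its cell, then $k\lesssim H_{i-1}(z_i)$. Summing harmonic series over the cells gives
$$\sum_{i\le N}1/H_{i-1}(z_i)\lesssim1.\tag{s3}$$

**(E3)** *Each point belongs to at most $\Gamma$ different bins during the run, where $\Gamma$ is an absolute power of $\Lambda$.*

Suppose $|\mu_n|\le4\Lambda$. Condition on the past and on $z_n$ falling in a given open bin of width $w$. The conditional density is at most $e^2/\min(w,1/R)\le15R^2/w$. With probability at least $1/2$, both new widths $w',w''$ are therefore at least $w/(60R^2)$. Hence
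$$\mathbb E(w'^2+w''^2)\le(1-\alpha)w^2,\qquad\alpha=1/(120R^2).$$

The depth of a bin is the number of splits that produced it. Consider $\sum_{\rm bins}w^2(1-\alpha)^{-\rm depth}$, set to zero from the first step with $|\mu_n|>4\Lambda$ or $|z_n|\ge R$. Openness is predictable, so this is a nonnegative supermartingale. It stays below $4R^2e^{2\Lambda}$ except with probability $e^{-2\Lambda}$. All widths are at least $e^{-4\Lambda}$ by (E1), so all depths are $\lesssim1$.

**(E4)** *Call step $n$ central if $|z_n-\mu_n|\le1/R$. Then $\sum_nd_n^2\lesssim1+\sum_{n\text{ central}}d_n^2$.*

This follows from (F), because $d_n^2\le2$ is predictable and each step is central with conditional probability $\gtrsim1$.

### S1.2. Uniform integration by parts

Let $1_t$ be the indicator of $[t,\infty)$. A *step function* is a finite combination $h=\int1_t\,dh(t)$ with jumps in $(-R,R]$. Functions act on vectors entrywise. Define
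$$V_n(h)=\int\sqrt{H_n}\,|dh|,\qquad h^{\rm c}=\int1_{t^+}\,dh(t),\qquad h^{\rm f}=\int(1_t-1_{t^+})\,dh(t).$$
Thus $h$ is the sum of a coarse part $h^{\rm c}$ and a fine part $h^{\rm f}$.

**Lemma S1.** *For all $n\le N$ and all step functions $h$,*
$$\Big|\langle h(z),z\rangle_n-\int P_n\,dh\Big|\lesssim\|h(z)\|_n+V_n(h).$$

*Proof.* Write $S_n(h)$ for the difference on the left. Move each jump of $h$ up to the grid. By (E2), this changes $h(z)$ by $\lesssim\int|dh|$ in $\ell^1$. By (s1), (s2) and $|P_n'|\le N$, it changes $S_n(h)$ and $\|h(z)\|_n$ by $\lesssim V_n(h)$. It changes $V_n(h)$ by a bounded factor. We may thus assume that all jumps lie on the grid.

Define
$$\beta_i(h)=\frac{h(\mu_i)-\omega_i^\top h(z_{1:i-1})}{\sqrt{s_i}},\qquad Y_i(t)=1_t(z_i)-1_t(\mu_i),\qquad X_i(t)=\frac{Y_i(t)\xi_i}{\sqrt{s_i}}\ge0.$$
Then $\beta_i(h)$ is predictable for fixed $h$, and
$$S_n(h)=\sum_{i\le n}\beta_i(h)\xi_i+\int\sum_{i\le n}\big(X_i(t)-p_i(t)\big)\,dh(t).\tag{s4}$$

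Direct integration shows that $X_i(t)$ has conditional mean $p_i(t)$. Truncating it at $3\sqrt\Lambda$ changes this mean by at most $1/N$, and does not change $X_i(t)$ on (E1). By (F), the integral in (s4) has absolute value $\lesssim V_n(h)$.

The conditional mean of $Y_i(t)^2$ is $\Phi(-|t-\mu_i|/\sqrt{s_i})\le2\sqrt{s_i}\,p_i(t)$. Thus (F) gives $|Y(t)|_n^2\lesssim H_n(t)$. Since $a_i^\top h(z)=\beta_i(h)+s_i^{-1/2}\int Y_i\,dh$, Minkowski's inequality yields
$$|\beta(h)|_n\lesssim\|h(z)\|_n+V_n(h).$$

Apply (S) to the vector $(\beta_i(1_t))_t$ indexed by the $2R^2$ nodes in $(-R,R]$. Apply it also to each scalar $\beta_i(1_t-1_{t^+})$ with $t$ on the grid. All entries are at most $\sqrt N$ in absolute value, because $a_ia_i^\top\preceq I$. The logarithmic factors in (S) are therefore $\lesssim1$, including the union bound. This proves the lemma for every $h^{\rm c}$ and for every $1_t-1_{t^+}$.

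By (E2), $|(1_t-1_{t^+})(z)|_n\lesssim\sqrt{H_n(t)}$. Integrating over $t$ gives $|S_n(h^{\rm f})|+|h^{\rm f}(z)|_n\lesssim V_n(h)$. Finally, $V_n(h^{\rm c})\lesssim V_n(h)$ and $\|h^{\rm c}(z)\|_n\le\|h(z)\|_n+|h^{\rm f}(z)|_n$. Adding the two parts completes the proof. ∎

### S1.3. Accuracy of the bins

Let $I_i$ be the bin in which $z_i$ arrives, before any split, and let $\bar z_i$ be its left endpoint. Let $M_n(t)$ be the total weight at time $n$ of the bins whose left endpoint is below $t$. Put
$$u_n(t)=\Delta+\#\{i\le n:t\in I_i\}.$$
The unit of weight contributed by observation $i$ always stays in bins contained in $I_i$. Consequently,
$$\big|M_n(t)-\#\{i\le n:z_i<t\}\big|\le u_n(t).\tag{s5}$$
Bins are nested, so the current bin containing $t$ has weight at most $u_n(t)$ and contains at most $u_n(t)$ targets. Every weight is at least $\Delta$, by the definition of an open bin.

We will prove by induction that
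$$u_n(t)\le4\Gamma\sqrt{\Delta H_n(t)}\qquad\text{for all }t\in[-R,R).\tag{s6}$$
This is clear at time $0$. **In this subsection and the next, fix $n$ and assume (s6) at all times up to $n$.**

Write the bins at time $n$ as $[t_j,t_{j+1})$, with widths $w_j$. Abbreviate $H^j=H_n(t_j)$ and $\rho^j=\rho_n(t_j)$, where $j$ is an index and not a power.

**Lemma S2.** *For $t\in[t_j,t_{j+1}]$,*
$$H_n(t)\asymp H^j,\qquad w_j\lesssim\rho^j,\qquad|P_n(t)-H^j|\lesssim\rho^jH^j.\tag{s7}$$
*Moreover,*
$$|\bar z-z|_n^2\lesssim\Delta,\qquad\sum_{i\le n}\rho_{i-1}(\bar z_i)^2\lesssim\Delta.\tag{s8}$$
*Each cell contains $\lesssim H_n(t)$ of $\bar z_1,\dots,\bar z_n$, for any $t$ in its closure.*

*Proof.* Take $t$ in bin $j$, and a subinterval of the bin that contains $t$ and has length $\ell=\min(w_j,1/R)$. It holds at most $u_n(t)$ targets. By (E2) and (s6), $\ell H_n(t)\lesssim\sqrt{\Delta H_n(t)}$. Hence $w_j\le2R^2\ell\lesssim\rho_n(t)$.

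If $w_j\le1/R$, then $H_n$ varies by a factor at most $e^2$ on the bin. Otherwise $\rho_n\gtrsim1$, that is, $H_n\asymp\Delta$, throughout the bin. In both cases $|H_n(t)-H^j|\lesssim w_jH^j$. Since $\Delta\le\rho^jH^j$, we obtain (s7).

Apply (s7) at time $i-1$ to $I_i$. Both $|\bar z_i-z_i|$ and $\rho_{i-1}(\bar z_i)$ are $\lesssim\rho_{i-1}(z_i)$, so (s3) gives (s8).

If $\bar z_i$ lies in a cell, then either $z_i$ does too, or $I_i$ contains the right endpoint of that cell. The last claim follows from (E2) and (s6). ∎

At a left endpoint $t$, define
$$U_n(t)=M_n(t)-\#\{i\le n:z_i<t^-\}-\int_{t^-}^tP_n,\qquad v_n(t)=\frac{U_n(t)}{H_n(t)},$$
and put $v_n(R)=0$. Note that $v_n(-R)=0$. By (s5), (s6) and (E2), $|v_n(t)|\lesssim\rho_n(t)$.

The true levels $t_j$ are a poor comparison point for $L_n$, since the ratios $c_j/w_j$ fluctuate widely. We replace them with a local version of Cuzick's quantile matching [17].

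**Lemma S3.** *There are levels $-R=\tilde\theta_0<\dots<\tilde\theta_{r+1}=R$, with spacings $\tilde w_j$, such that*
$$c_j/\tilde w_j\asymp H^j,\qquad|c_j/\tilde w_j-H^j|\lesssim\rho^jH^j,\qquad|\tilde\theta_j-t_j|\lesssim\rho^j.\tag{s9}$$
*The step function $\tilde q$ that equals $\tilde\theta_j-t_j-v_n(t_j)$ on bin $j$, and $0$ at $R$, satisfies $V_n(\tilde q)\lesssim\sqrt\Delta$.*

*Proof.* Put $\delta_j=c_j/H^j-w_j-v_n(t_{j+1})+v_n(t_j)$. If $t_j$ and $t_{j+1}$ lie in the same cell, then $U_n(t_{j+1})-U_n(t_j)=c_j-\int_{t_j}^{t_{j+1}}P_n$. In that case
$$\delta_j=\frac1{H^j}\int_{t_j}^{t_{j+1}}(P_n-H^j)-U_n(t_{j+1})\Big(\frac1{H^{j+1}}-\frac1{H^j}\Big),$$
so $|\delta_j|\lesssim w_j\rho^j$. There are at most $2R^2$ other bins. For those, each of the four terms defining $\delta_j$ is $\lesssim\rho^j$ in absolute value.

Group the bins from left to right into blocks, ending a block as soon as its length reaches $1/R$. The last bin has width at least $R-\Lambda$, so no shorter block is left over. The left endpoints in a block lie within $1/R$ of each other. By (s7), $\rho_n\asymp\rho$ on the closed block, where $\rho$ is the value at its left end.

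Let a block have length $\ell\ge1/R$, and put $W=\sum c_j/H^j$, summed over the block. We have $\sum|\delta_j|\lesssim\rho$, so telescoping gives $|W-\ell|\lesssim\rho$. Set
$$\tilde w_j=\frac\ell W\,\frac{c_j}{H^j}.$$
Then $\tilde\theta_j=t_j$ at the ends of each block.

The identity $c_j/\tilde w_j=H^jW/\ell$ proves the second bound in (s9) and the upper half of the first. The lower half is clear if $W/\ell\ge1/2$. Otherwise $\rho\gtrsim1$, and $H^j\lesssim\Delta\le2Rc_j/\tilde w_j$.

The jump of $\tilde q$ at $t_{j+1}$ is $(\tilde w_j-c_j/H^j)+\delta_j$. Over a block, the absolute jumps sum to at most $|W-\ell|+\sum|\delta_j|\lesssim\rho$. Together with $|v_n|\lesssim\rho$, this gives the third bound. Each of the at most $2R^2$ blocks contributes $\lesssim\sqrt\Delta$ to $V_n(\tilde q)$. ∎

### S1.4. Accuracy of the fit

Let $\theta$ be the levels after step $n$, with spacings $\hat w_j$. We regard a level vector as the function equal to its $j$th entry on bin $j$. Let $q_n$ be the step function equal to $\theta_j-t_j-v_n(t_j)$ on bin $j$, and to $0$ at $R$.

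**Lemma S4.** *We have*
$$V_n(q_n)\lesssim\sqrt\Delta,\qquad\|q_n(\bar z)\|_n\lesssim\sqrt\Delta,\qquad c_j/\hat w_j\asymp H_n(t)\ \text{ for }t\text{ in bin }j.$$

*Proof.* Let $h=\theta-\tilde\theta$. It vanishes at $\pm R$ and has the jump $e_j=\hat w_j-\tilde w_j$ at $t_{j+1}$. Put
$$Q=\sum_j\frac{c_je_j^2}{\hat w_j\tilde w_j}.$$
By (s7), (s9), Cauchy–Schwarz and $\sum_j\hat w_j=2R$,
$$V_n(h)\lesssim\sum_j(c_j/\tilde w_j)^{1/2}|e_j|\le\sqrt{2RQ}.\tag{s10}$$

Since $|h|\le2R$, the stopping rule in step 6 gives
$$\langle h(\bar z),\theta(\bar z)\rangle_n\le2R+\sum_j\frac{c_je_j}{\hat w_j}=2R+\sum_j\frac{c_je_j}{\tilde w_j}-Q .$$
Rearranging,
$$\begin{aligned}\|h(\bar z)\|_n^2+Q\le2R&+\sum_j\Big(\frac{c_j}{\tilde w_j}-P_n(t_{j+1})\Big)e_j+\langle h(z)-h(\bar z),z\rangle_n\\&+\Big(\int P_n\,dh-\langle h(z),z\rangle_n\Big)+\langle h(\bar z),z-\tilde\theta(\bar z)\rangle_n .\end{aligned}$$
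We bound the four terms after $2R$ in order.

1. By (s7) and (s9), the first is $\lesssim\sqrt\Delta\,V_n(h)$.
2. By (s6), $\sum_{i\le n}|h(z_i)-h(\bar z_i)|\le\int u_n|dh|\lesssim\sqrt\Delta\,V_n(h)$. By (s2), the second term obeys the same bound.
3. By Lemma S1 and the preceding estimate, the third is $\lesssim\|h(\bar z)\|_n+\sqrt\Delta\,V_n(h)$.
4. By (s8), (s9) and $\rho_n\le\rho_{i-1}$, we have $|z-\tilde\theta(\bar z)|_n\lesssim\sqrt\Delta$. The fourth is thus $\lesssim\sqrt\Delta\,\|h(\bar z)\|_n$.

With (s10), these bounds give
$$\|h(\bar z)\|_n^2+Q\lesssim1+\sqrt\Delta\,\big(\|h(\bar z)\|_n+\sqrt Q\big),$$
and hence $\|h(\bar z)\|_n^2+Q\lesssim\Delta$.

Now $q_n=h+\tilde q$, and $|\tilde q(\bar z)|_n\lesssim\sqrt\Delta$ by (s8) and (s9). This proves the first two claims. Since $c_j\ge\Delta$,
$$\hat w_j/\tilde w_j+\tilde w_j/\hat w_j\le2+Q/\Delta\lesssim1.$$
The third claim follows from (s7) and (s9). ∎

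### S1.5. Closing the induction, and parts (b) and (c)

Lemma S4 gives $c_j/\hat w_j\le\Lambda^{C_1}H_n(t)$ for an absolute $C_1$ independent of $\eta$. **Fix $C_0=C_1+1$.**

Assume (s6) at all times before $n$. At any such time $k$, a closed bin containing $t$ has weight at most
$$\max\{2\Delta,\ \eta\Lambda^{C_1}H_k(t)\}\le2\sqrt{\Delta H_n(t)},$$
where we used $H_k\le2N$.

Suppose a bin containing $t$ receives $m\ge2$ arrivals during its lifetime, up to time $n$. Arrival $m-1$ found it closed, with weight at least $\Delta+m-2\ge m-1$. Thus $m\le3\sqrt{\Delta H_n(t)}$, which also holds if $m\le1$. Summing over the at most $\Gamma$ bins in (E3) proves (s6) at time $n$. Lemmas S2–S4 therefore hold at all times.

**Part (b).** Classify each anchor $z_n$ by its cell and by $k=\lfloor\log_2H_{n-1}(z_n)\rfloor$. There are $\lesssim1$ classes. The bin split by $z_n$ was open, so by Lemma S4 each new bin receives weight $\gtrsim\eta2^k$.

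Order the $m$ anchors of a class by position. Of two neighbors, the one created later produced a bin lying between them. The weight between two existing anchors never decreases. When the last anchor of the class is created, its extreme anchors therefore enclose weight $\gtrsim(m-1)\eta2^k$.

By (s5), (s6) and (E2), this weight is $\lesssim2^k$. Hence $m\lesssim1/\eta$, and (b) follows.

**Part (c).** Let $E_n(t)=\hat g_n(g^{-1}(t))-t$. On bin $j$,
$$E_n(t)=q_n(t)+v_n(t_j)+(t_j-t),$$
and the last two terms are $\lesssim\rho_n(t)$ in absolute value. The bound on $V_n(q_n)$ gives
$$|E_n(t')-E_n(t)|\lesssim\max_{[t,t']}\rho_n\qquad(-R\le t<t'<R),\tag{s11}$$
which is (c).

### S1.6. One-step prediction errors

The fit changes at every step, so Lemma S4 does not directly bound the prediction errors. We handle these changes with the Rademacher–Menshov dyadic argument.

**Lemma S5.** *Let $X^0=0,X^1,\dots,X^T\in\mathbb R^N$, with $T\le N$. Suppose $\sum_l|X^{k_l}-X^{k_{l-1}}|_N^2\le W$ for every increasing sequence of indices. Then*
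$$\sum_{n\le N}\max_k\,(a_n^\top X^k)^2\lesssim W.$$

*Proof.* Each $X^k$ is a sum of at most $1+\log_2N$ increments over distinct dyadic index intervals. By Cauchy–Schwarz, $\max_k(a_n^\top X^k)^2\lesssim\sum_v(a_n^\top v)^2$, where $v$ ranges over all dyadic increments. Sum over $n$ and use (s1). Each dyadic length contributes at most $W$. ∎

**Lemma S6.** *Let $\hat\xi_n=(\hat g_{n-1}(y_n)-\hat\mu_n)/\sqrt{s_n}$. Then $\sum_{n\le N}(\hat\xi_n-\xi_n)^2\lesssim\Delta$.*

*Proof.* The points $\bar z_1,\dots,\bar z_n$ are all left endpoints at time $n-1$, and $a_n$ vanishes beyond coordinate $n$. Hence
$$\hat\xi_n-\xi_n=a_n^\top(\bar z-z)+a_n^\top v_{n-1}(\bar z)+a_n^\top q^{\rm f}_{n-1}(\bar z)+a_n^\top q^{\rm c}_{n-1}(\bar z).$$
We show that the squares of each term sum to $\lesssim\Delta$. For the first term, this follows from (s1) and (s8).

*Second term.* Define $X^k_i=v_{k-1}(\bar z_i)$ for $i\le k$, and $X_i^k=0$ otherwise. Fix $i$ and evaluate all functions at $t=\bar z_i$. For $i-1\le k<l$,
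$$|v_l-v_k|\le\frac{|U_l-U_k|}{H_l}+|U_k|\Big(\frac1{H_k}-\frac1{H_l}\Big).$$
Since $U_k^2\lesssim\Delta H_k$, the square of the last term is $\lesssim\Delta(1/H_k-1/H_l)$.

Splitting never moves weight across the existing endpoint $t$. Therefore
$$U_l-U_k=\#\{k<j\le l:z_j\in[t^-,t)\}-m,\qquad m=\int_{t^-}^t(P_l-P_k)\lesssim H_l-H_k .$$
By (E2), $(U_l-U_k)^2\lesssim1+m$. If the count is zero, this forces $m\lesssim1$, so that $(U_l-U_k)^2=m^2\lesssim m$. In all cases, the square is $\lesssim$ the count plus $m$.

Let $Z_k$ be $H_k$ plus the number of targets in the cell of $t$ up to time $k$. Then $Z_k\asymp H_k$, and
$$\frac{(U_l-U_k)^2}{H_l^2}\lesssim\frac{Z_l-Z_k}{Z_l^2}\le\frac1{Z_k}-\frac1{Z_l}.$$

Both bounds telescope. The initial jump of coordinate $i$ from zero has square $\lesssim\rho_{i-1}(\bar z_i)^2$. Along any increasing sequence, the squared increments of coordinate $i$ thus sum to $\lesssim\rho_{i-1}(\bar z_i)^2$. By (s8), Lemma S5 applies with $W\lesssim\Delta$.

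*Third term.* By Lemma S4,
$$\big(a_n^\top q^{\rm f}_{n-1}(\bar z)\big)^2\lesssim\Delta\,\sup_t\frac{\big(a_n^\top(1_t-1_{t^+})(\bar z)\big)^2}{H_{n-1}(t)}.$$
Fix a node $u>-R$ and an integer $k$. Consider the steps with $H_{n-1}(u)\in[2^k,2^{k+1})$, and let $n^*$ be the last of them.

By Lemma S2, $\lesssim2^k$ indices $i\le n^*$ have $\bar z_i$ in the cell ending at $u$. Form a path by adding their unit vectors in decreasing order of $\bar z_i$. This path has $W\lesssim2^k$. It contains every vector $(1_t-1_{t^+})(\bar z)$ with $t^+=u$, truncated at $n^*$.

By Lemma S5, the suprema over $t^+=u$ sum to $\lesssim1$ over these steps. There are $\lesssim1$ pairs $(u,k)$.

*Fourth term.* Let $\beta_n=(a_n^\top1_u(\bar z))_u$, indexed by the nodes in $(-R,R]$, and let $\Sigma_n=I+\sum_{i\le n}\beta_i\beta_i^\top$. For $h_\gamma=\sum_u\gamma_u1_u$,
$$\gamma^\top\beta_n=a_n^\top h_\gamma(\bar z),\qquad\gamma^\top\Sigma_{n-1}\gamma=\gamma^\top\gamma+\|h_\gamma(\bar z)\|_{n-1}^2 .$$
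By (s1), $(\gamma^\top\beta_n)^2\lesssim\gamma^\top\Sigma_{n-1}\gamma$ for every $\gamma$. Thus $\lambda_n:=\beta_n^\top\Sigma_{n-1}^{-1}\beta_n\lesssim1$, and
$$\sum_n\lambda_n\lesssim\sum_n\log(1+\lambda_n)=\log\det\Sigma_N\le2R^2\log(1+N)\lesssim1.$$

Now choose $\gamma$ with $h_\gamma=q^{\rm c}_{n-1}$. Its $\ell^1$ norm is at most $V_{n-1}(q_{n-1})\lesssim\sqrt\Delta$. Lemma S2 gives $|q^{\rm f}_{n-1}(\bar z)|_{n-1}\lesssim V_{n-1}(q_{n-1})$, so $\|h_\gamma(\bar z)\|_{n-1}\lesssim\sqrt\Delta$ by Lemma S4. Hence
$$(\gamma^\top\beta_n)^2\le\lambda_n\,\gamma^\top\Sigma_{n-1}\gamma\lesssim\Delta\lambda_n.$$
Summing over $n$ completes the proof. ∎

### S1.7. Proof of part (a)

Fix a central step $n$. Put $\zeta(t)=(t-\mu_n)/\sqrt{s_n}$, and define $\chi$ by $\hat F_n(g^{-1}(t))=\Phi(\zeta(t)+\chi(t))$. Then
$$\chi(t)=\hat\xi_n-\xi_n+\big(E_{n-1}(t)-E_{n-1}(z_n)\big)/\sqrt{s_n}.$$
Let
$$A_n=N^{-1/2}+\sup_{-R\le t<R}\varphi(\zeta(t))^{1/2}\,|\chi(t)|.$$

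For $u$ between $t$ and $z_n$, unimodality and centrality give $p_n(u)\ge\min\{p_n(t),p_n(z_n)\}\gtrsim\varphi(\zeta(t))$. By (s11),
$$A_n^2\lesssim\frac1N+(\hat\xi_n-\xi_n)^2+\Delta\sum_{u\text{ node}}\frac{p_n(u)}{H_{n-1}(u)} .$$
For each node, $\sum_np_n(u)/H_{n-1}(u)\le2\log(H_N(u)/\Delta)\lesssim1$. With Lemma S6, we obtain $\sum_{n\text{ central}}A_n^2\lesssim\Delta$.

It remains to show that $d_n\lesssim A_n$. This is immediate if $R^2A_n^2\ge\varphi(0)$. Otherwise, choose $\zeta_0>0$ with $\varphi(\zeta_0)=R^2A_n^2$. Since $A_n^2\ge1/N$, we have $\zeta_0\le\sqrt{2\Lambda}$. The interval $\{|\zeta(t)|\le\zeta_0\}$ therefore lies inside $(-R,R)$, and $|\chi|\le1/R$ on it.

The inequality $\varphi(x)\le(1+|x|)\Phi(-|x|)$ shows that, for $t$ in this interval, the derivatives of $\sqrt\Phi$ and $\sqrt{1-\Phi}$ are $\lesssim\varphi(\zeta(t))^{1/2}$ in absolute value between $\zeta(t)$ and $\zeta(t)+\chi(t)$. Both differences defining $d_n$ are thus $\lesssim A_n$ there.

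At the left end of the interval, $F_n\le2\varphi(\zeta_0)\lesssim A_n^2$, and hence also $\hat F_n\lesssim A_n^2$. By monotonicity these bounds persist to the left, where both differences are again $\lesssim A_n$. The right tail is symmetric. So $d_n\lesssim A_n$, and (E4) proves (a). ∎

## S2. Proof of Theorem 3.2

When $\kappa\equiv0$, the warping $g=\Phi^{-1}\circ F$ makes the observations independent with any prescribed positive density on $(0,1)$. We use two standard constructions and take the worse one for the forecaster.

First take density $1+a$ on $(0,1/2)$ and $1-a$ on $(1/2,1)$, with $|a|\le1/2$. Then $F(1/2)=(1+a)/2$, and the Fisher information per observation is at most $4/3$. Fix a smooth prior supported in $(-1/2,1/2)$, with finite Fisher information $I_0$. The van Trees inequality [18] bounds the Bayes squared error for $a$ at step $n$ below by $(4(n-1)/3+I_0)^{-1}$. Summing over $n$ gives the logarithmic term.

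Next, for finite $b$, cut $(0,1)$ into $k=b+1$ equal intervals and draw independent uniform signs $\sigma_1,\dots,\sigma_k$. On interval $j$, use density $1+\sigma_j/2$ on the left half and $1-\sigma_j/2$ on the right half. At its midpoint $u_j$, we have $F(u_j)=u_j+\sigma_j/(4k)$.

A forecast with uniform error below $1/(4k)$ determines all the signs. Given the forecaster's randomness, at most $2^b$ forecasts are possible at step $n$. The error is therefore at least $1/(4k)$ with probability at least $1-2^{b-k}=1/2$. Summing over $n$ gives $N/(32k^2)$. ∎

## S3. Proof of Corollary 5.1

**The accurate candidate.** A sparsified candidate is itself a GP, whose inputs are predictably chosen linear combinations of point evaluations. Theorem 3.1 therefore applies under the law of the accurate candidate.

Put $\varepsilon=(N\Lambda)^{-4}$. The true and candidate matrices $\Omega_n$ differ by at most $N\varepsilon$ in operator norm, and their log-determinants differ by at most $N^2\varepsilon$. Given the external randomness, the density of $z$ under either law is the Gaussian density with Gram matrix evaluated along the path. On $\{\max|z_n|\le\Lambda\}$, the log-ratio of these densities is at most $N^2\Lambda^2\varepsilon\le\log2$. The failure probability thus at most doubles.

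The identities $1/s_n=[\Omega_n]_{nn}$ and $z_n-\mu_n=s_n[\Omega_nz_{1:n}]_n$ show that the two oracles differ uniformly by at most $1/N$ on this set. Let $e_n$ be the uniform distance from the accurate copy's forecast to $F_n$. Then $\sum_ne_n^2\le\Lambda^C\Delta$.

**Combining the copies.** We use a betting argument in the spirit of defensive forecasting [19]. Start with weights $\pi_k=1/J$. At step $n$, view the forecasts $F^1,\dots,F^J$ as vectors indexed by the left endpoints of the common refinement of their bins. Choose
$$\hat F\in\arg\min_F\sum_k\pi_k\|F-F^k\|_\infty^2.$$
Taking running maxima and clipping to $[0,1]$ increases none of the distances. We may therefore take $\hat F$ nondecreasing with values in $[0,1]$.

Put $\delta_k=\|F^k-\hat F\|_\infty$. First-order optimality gives vectors $\lambda_k$ with
$$\sum_k\pi_k\lambda_k=0,\qquad\|\lambda_k\|_{\ell^1}=\delta_k,\qquad\lambda_k^\top(F^k-\hat F)=\delta_k^2.$$
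Let $O$ be the vector of indicators $1\{y_n\le u\}$ at the endpoints $u$, and let $X_k=\lambda_k^\top(O-\hat F)$. Then $|X_k|\le\delta_k\le1$. Update $\pi_k\leftarrow\pi_k(1+X_k/4)$. The weights remain positive and sum to one.

For the accurate copy, $X_k$ has conditional mean at least $\delta_k^2-\delta_ke_n\ge(\delta_k^2-e_n^2)/2$. Since $(1+x)^{-1}\le1-x+\frac43x^2$ for $|x|\le1/4$,
$$\mathbb E\big[(1+X_k/4)^{-1}\mid\text{past}\big]\le\exp(-\delta_k^2/24+e_n^2/8).$$
Thus $(J\pi_k)^{-1}\exp\sum_n(\delta_{k,n}^2/24-e_n^2/8)$ is a nonnegative supermartingale starting at $1$. As $\pi_k\le1$, with probability at least $1-e^{-\Lambda}$,
$$\sum_n\delta_{k,n}^2\le3\sum_ne_n^2+24(\log J+\Lambda).$$
Finally, $\|\hat F_n-F_n\|_\infty^2\le2\delta_{k,n}^2+2e_n^2$. ∎

## S4. Comments on time and memory

Suppose $K_n=\Psi_n\Psi_n^\top$ with $\Psi_n\in\mathbb R^{n\times D}$. For ALD, the rows $\psi_i^\top$ are the projected features in an orthonormal basis of the dictionary span. Put $T_n=\dot Z_n\Psi_n$ and $S_n=(I+\Psi_n^\top\Psi_n)^{-1}$. The Woodbury identity gives
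$$G_n=\dot Z_n\dot Z_n^\top-T_nS_nT_n^\top,\qquad\hat\mu_n=\theta^\top T_{n-1}S_{n-1}\psi_n,\qquad s_n=1+\psi_n^\top S_{n-1}\psi_n .$$

- **Memory.** The matrix $\dot Z_n\dot Z_n^\top$ is diagonal. Storing it together with $T_n$, $S_n$ and the bins takes $O(D^2+rD)$ numbers.
- **One Newton step.** The Hessian of $L_n$ is a positive definite tridiagonal matrix minus a matrix of rank at most $D$. A step costs $O(rD^2+D^3)$.
- **Number of steps.** Since $c_j\ge1$, the function $L_n$ is self-concordant. Damped Newton's method reaches quadratic convergence after $O(1+\text{initial gap})$ steps [20, Sec. 9.6].

To bound the gap, start from the previous levels and place any new level at the midpoint of its neighbors, which is optimal given the other levels. The gap is then at most $2R+\hat\xi_n^2/2+\log(2R/\hat w_j)$, where $j$ is the bin of $y_n$.

On the event of Theorem 3.1, Lemma S4 gives $\hat w_j\gtrsim1/N$. By (E1) and Lemma S6, the average gap is $\lesssim1$. Lemma S4 also applies to the exact minimizer, so the Hessian near it has norm $\lesssim N^3$. The stopping rule is therefore met after $\lesssim1$ further steps, which gives the amortized time stated in Sec. 4.
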